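# A SHORT PROOF OF THE ADAPTIVE ERROR BOUND FOR TIKHONOV REGULARIZATION WITH DISCRETIZED GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of a theorem of Mathé and Pereverzev. It concerns polynomially ill-posed linear equations with Gaussian noise and operator monotone source conditions, and says that suitably discretized Tikhonov regularization with Lepskiĭ's parameter choice is order optimal up to a logarithm. The main tool is an oracle inequality that holds for every realization of the noise. If the noise index $p$ is finite, as for white noise, then the proof covers every ratio $q>1$ of the parameter grid, and a constant threshold factor removes the logarithm. For noise of finite trace ($p=\infty$) the original statement needs a restriction on $q$: we prove it for $q\le 1.5\cdot10^5$ and disprove it for $q>e^{12}\approx1.63\cdot 10^5$.

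## 1. INTRODUCTION

This note is concerned with recovering $x$ from finitely many linear functionals of

$$y_\delta=Ax+\delta\xi. \tag{1}$$

Here $A\colon X\to Y$ is a compact injective operator between real Hilbert spaces, with singular values of order $i^{-r}$. The noise $\xi$ is Gaussian, and its strength is described by an index $1\le p\le\infty$.

Mathé and Pereverzev [10] compute discretized Tikhonov approximations $x_1,\dots,x_m$ along a geometric grid with ratio $q$, and select $x_{\bar j}$ by the rule of Lepskiĭ [6]. Their main result [10, Thm. 5] states that if $x=\varphi(A^*A)v$ with $\|v\|\le R$, for an unknown operator monotone index function $\varphi$, then for small $\delta$

$$\bigl(\mathbf E\|x-x_{\bar j}\|^2\bigr)^{1/2}\le C\sqrt{\lceil 2\log_q(1/\delta)\rceil}\;\varphi\bigl(\Theta_p^{-1}(\delta/R)\bigr),\qquad \Theta_p(t):=t^{\frac12+\frac1{4rp}}\varphi(t). \tag{2}$$

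Apart from the logarithm, no estimator achieves a better order.

The statistical part of their proof has several stages; see also [1, 8]. One introduces an index that balances bias and noise and proves a deterministic bound at this index. A condition on the ratios of consecutive noise levels turns it into an oracle inequality. Finally an exceptional event is removed by means of fourth moments and Gaussian concentration. The analytic part uses a perturbation bound and a decomposition for operator monotone functions from [9], and the lower bound uses Pinsker's theorem. In the context of learning, Blanchard, Mathé and Mücke [3] later replaced operator monotonicity by sublinearity. Their oracle inequality retains the balancing index and the ratio condition, and is applied on an event of high probability.

Our main simplification is Theorem 1, which replaces these stages by two applications of the triangle inequality. It holds for all realizations and all comparison indices, so it can simply be integrated. The rest of the proof of (2) consists of a chi-square moment, a resolvent identity and one inequality between $2\times2$ matrices. No result from the papers cited here is used.

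We prove (2) for all $q>1$ if $p<\infty$, and for $q\le1.5\cdot10^5$ if $p=\infty$. No restriction on $q$ is stated in [10], but one step of the argument there requires $q<e^{1/16}$ (Remark 3). Moreover, (2) is false for $p=\infty$ and $q>e^{12}$. The range $p=\infty$, $1.5\cdot10^5<q\le e^{12}$ is left undecided. If the threshold of the rule is multiplied by a suitable constant, then (2) holds for all $p$ and $q$.

Section 2 fixes the model, and Section 3 contains the oracle inequality and the procedure. Section 4 treats the bias and the lower bound. The main theorem is proved in Section 5. The Appendix deals with coarse grids for $p=\infty$.

## 2. SETUP

The letters $C,c$ denote positive constants which may change from line to line. They do not depend on $\delta$, on the solution $x$, on the covariance $K$ within its class, or on the threshold factor $\kappa$ introduced below. We write $u_+:=\max\{u,0\}$ and $1/\infty:=0$.

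**2.1. Discrete data.** Let $Au_i=\sqrt{s_i}\,v_i$ be the singular value decomposition of $A$, with $a:=s_1\ge s_2\ge\dots>0$. The available data are $Q_ny_\delta$, where $Q_n$ is an orthogonal projection of rank $n$ in $Y$. The projections need not be nested.

**Assumption 1.** *For some $r>0$ we have $s_i\asymp i^{-2r}$ and $\|(I-Q_n)A\|\le Cn^{-r}$.*

**2.2. The noise.** The variables $\langle\xi,y\rangle$, $y\in Y$, are centered and jointly Gaussian, with $\mathbf E\langle\xi,y\rangle\langle\xi,y'\rangle=\langle Ky,y'\rangle$. Fix $1\le p\le\infty$ and $C_p>0$.

**Assumption 2.** *The covariance $K$ belongs to the class $\mathcal K_p$, which means that every orthogonal projection $Q$ of finite rank satisfies*

$$\operatorname{trace}QKQ\le C_p(\operatorname{rank}Q)^{1/p}. \tag{3}$$

White noise corresponds to $p=1$, and covariances of finite trace to $p=\infty$. We need one standard computation.

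**Lemma 1.** *Let $Q$ have rank $n\ge1$, and put $S:=\|Q\xi\|^2/C_p$ and $N:=n^{1/p}$. Under Assumption 2 we have $\mathbf ES\le N$ and $\mathbf Ee^{\nu S}\le(1-2\nu)^{-N/2}$ for $0<\nu<1/2$. In particular, $\mathbf Ee^{S/4}\le e^{N/2}$.*

*Proof.* Diagonalizing $QKQ$ gives $S=\sum\lambda_ig_i^2$ with independent standard normal $g_i$. By (3) we have $\sum\lambda_i\le N$, and (3) for rank one gives $0\le\lambda_i\le1$. Hence $1-2\nu\lambda_i\ge(1-2\nu)^{\lambda_i}$ by Bernoulli's inequality. Insert this into $\mathbf Ee^{\nu S}=\prod(1-2\nu\lambda_i)^{-1/2}$. □

## 3. THE ADAPTIVE PROCEDURE

**3.1. A pathwise oracle principle.** Let $x_1,\dots,x_m$ be points of a metric space $(M,d)$, and let $\tau_1\ge\dots\ge\tau_m\ge0$.

**Definition 1.** An index $j$ is *accepted* if $d(x_i,x_j)\le4\tau_i$ for all $i\le j$. We denote the largest accepted index by $\bar j$.

**Theorem 1** (Pathwise oracle inequality). *Let $x\in M$, $1\le k\le m$ and $Z\ge0$. If $d(x,x_j)\le\tau_j+Z$ for all $j\le k$, then*

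$$d(x,x_{\bar j})\le5\tau_k+2Z.$$

*Proof.* If $\bar j\ge k$, then $d(x,x_{\bar j})\le d(x,x_k)+4\tau_k\le5\tau_k+Z$. If $\bar j<k$, then the index $\bar j+1\le k$ is not accepted, so some $i\le\bar j$ satisfies

$$4\tau_i<d(x_i,x_{\bar j+1})\le\tau_i+\tau_{\bar j+1}+2Z\le2\tau_i+2Z.$$

Thus $\tau_{\bar j}\le\tau_i<Z$, and $d(x,x_{\bar j})\le\tau_{\bar j}+Z\le2Z$. □

*Remark 1.* The proof also applies when $\bar j$ is the last index before the first rejection, and so does everything below. Pathwise bounds with a positive-part remainder, such as (10) below, are familiar for the different selection rule of Goldenshluger and Lepski [5], and they served as our model. For deterministic error bounds and a related rule, the ratio condition was removed by Tucker and Lee [12].

**3.2. Description of the procedure.** We use the procedure of [10, §3.2]. Given $q>1$, define $m$ by $q^{m-1}\delta^2\le1<q^m\delta^2$, where $\delta$ is so small that $m\ge4$. Put $\alpha_1:=\delta^2$ and $\alpha_j:=q^j\delta^2$ for $2\le j\le m$. Then

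$$q\le\alpha_{j+1}/\alpha_j\le q^2,\qquad 1<\alpha_m\le q. \tag{4}$$

Fix a nonincreasing integer-valued function $n(\alpha)\asymp\lceil\alpha^{-1/(2r)}\rceil$. With $n_j:=n(\alpha_j)$, $N_j:=n_j^{1/p}$ and $B_j:=Q_{n_j}A$, let

$$x_j:=(\alpha_jI+B_j^*B_j)^{-1}B_j^*Q_{n_j}y_\delta,$$

and

$$\rho(j):=\frac{\delta\|Q_{n_j}\xi\|}{2\sqrt{\alpha_j}},\qquad\Psi(j):=\frac{\delta\sqrt{C_pN_j}}{2\sqrt{\alpha_j}}. \tag{5}$$

The function $\Psi$ is decreasing. The procedure returns $x_{\bar j}$, where $\bar j$ is taken from Definition 1 with $\tau_j:=\kappa\Psi(j)$. The choice in [10] is $\kappa=\sqrt m$.

Since $\sqrt t/(\alpha+t)\le1/(2\sqrt\alpha)$, the spectral theorem gives

$$\|x-x_j\|\le\|\alpha_j(\alpha_jI+B_j^*B_j)^{-1}x\|+\rho(j). \tag{6}$$

The noise will enter Theorem 1 only through its excess over the thresholds,

$$W:=\max_{j\le m}\bigl(\rho(j)-\kappa\Psi(j)\bigr)_+.$$

**Lemma 2.** *Let Assumption 2 hold, and suppose that*

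$$\kappa\ge2,\quad\text{and in addition}\quad\kappa^2\ge8\ln(1/\delta)\ \text{ if }p=\infty. \tag{7}$$

*Then $\mathbf EW^2\le C\delta^2$.*

*Proof.* Let $S_j:=\|Q_{n_j}\xi\|^2/C_p$. For $u,v\ge0$ we have $(u-v)_+^2\le(u^2-v^2)_+\le4e^{(u^2-v^2)/4}$. Bounding the maximum by the sum and using Lemma 1, we get

$$\mathbf EW^2\le\sum_{j=1}^m\frac{C_p\delta^2}{\alpha_j}\,\mathbf Ee^{(S_j-\kappa^2N_j)/4}\le C_p\delta^2\sum_{j=1}^m\frac{e^{-(\kappa^2-2)N_j/4}}{\alpha_j}.$$

If $p<\infty$, then $N_j\ge c\alpha_j^{-1/(2rp)}$, so the $j$th term of the last sum is at most $e^{-N_j/2}/\alpha_j\le C\alpha_j$. If $p=\infty$, it is at most $\sqrt e\,\delta^2/\alpha_j$. By (4), the sum is bounded by a constant in both cases. □

## 4. GENERAL SOURCE CONDITIONS

**4.1. Smoothness and the error criterion.** An *index function* is a continuous nondecreasing function $\varphi\colon(0,b)\to(0,\infty)$ with $b>a$ and $\varphi(0+)=0$. For $R>0$ and an estimator $\hat x$ we put

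$$A_\varphi(R):=\{\varphi(A^*A)v:\|v\|\le R\},\qquad e(A_\varphi(R),K,\hat x,\delta):=\sup_{x\in A_\varphi(R)}\bigl(\mathbf E\|x-\hat x\|^2\bigr)^{1/2}.$$

For small $\delta$ let $\alpha^*:=\Theta_p^{-1}(\delta/R)$, so that

$$\delta\,(\alpha^*)^{-\frac12-\frac1{4rp}}=R\varphi(\alpha^*). \tag{8}$$

As $\delta\to0$ we have $\alpha^*\to0$, and then $\delta^2/\alpha^*\to0$ by (8).

**Assumption 3.** *The index function $\varphi$ is operator monotone: if $H_1\le H_2$ are self-adjoint with spectra in $(0,b)$, then $\varphi(H_1)\le\varphi(H_2)$.*

This is used only for $2\times2$ matrices, and only in the next lemma.

**Lemma 3.** *Under Assumption 3, fix $b'\in(a,b)$ and let $T:=b'/(b'-a)$. Then $\varphi(t)/t\le T\varphi(s)/s$ for $0<s\le t\le a$.*

*Proof.* Let $D:=\operatorname{diag}(s,b')$, and let $P$ be the orthogonal projection onto a unit vector $w\in\mathbb R^2$ with $w_1^2=s/(Tt)$. Then $t\langle D^{-1}w,w\rangle<1/T+a/b'=1$. Since $\langle z,w\rangle^2\le\langle D^{-1}w,w\rangle\langle Dz,z\rangle$ for all $z$, the matrix $D-tP$ is positive definite. Thus $tP+\varepsilon(I-P)\le D$ for small $\varepsilon>0$, and consequently

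$$\varphi(t)P\le\varphi(t)P+\varphi(\varepsilon)(I-P)\le\varphi(D).$$

The upper left entries give $\varphi(t)s/(Tt)\le\varphi(s)$. □

**4.2. The error of Tikhonov regularization.** We compare the bias with the bias of the undiscretized method. In this way $\varphi$ is never applied to the discretized operator.

**Proposition 1.** *Let $B=QA$ with an orthogonal projection $Q$, let $\alpha>0$, and let $\lambda\ge\max\{\alpha,\|(I-Q)A\|^2\}$. Under Assumption 3, every $x\in A_\varphi(R)$ satisfies*

$$\|\alpha(\alpha I+B^*B)^{-1}x\|\le2\|\lambda(\lambda I+A^*A)^{-1}x\|\le2RT\varphi(\lambda),$$

*where, here and below, $\varphi(\lambda)$ is read as $\varphi(a)$ if $\lambda>a$.*

*Proof.* The left side is nondecreasing in $\alpha$, so we may take $\alpha=\lambda$. Let $w:=\lambda(\lambda I+A^*A)^{-1}x$. From $A^*A=B^*B+A^*(I-Q)A$ we obtain

$$\lambda(\lambda I+B^*B)^{-1}x=w+(\lambda I+B^*B)^{-1}A^*(I-Q)Aw.$$

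The last term has norm at most $\lambda^{-1}\|(I-Q)A\|^2\|w\|\le\|w\|$, which proves the first inequality. For the second, note that $\lambda\varphi(t)/(\lambda+t)$, $0<t\le a$, is at most $\varphi(\lambda)$ if $t\le\lambda$. If $t>\lambda$, it is at most $\lambda\varphi(t)/t\le T\varphi(\lambda)$ by Lemma 3. □

*Remark 2.* The statement of Lemma 3 is [10, Lemma 3], where it is derived from a decomposition of $\varphi$. Testing monotonicity on $2\times2$ matrices is classical; see [2, Chapt. V]. Comparing resolvents is also a standard device, and the observation that sublinearity of $\varphi$ suffices for perturbed operators appears in [3].

**4.3. Lower bound: Reduction to random signs.** The next result is not needed for (2). It gives the lower bound of [10, Thm. 4] by the usual hypercube argument going back to Assouad; cf. [11, Chapt. 2].

**Theorem 2.** *Let Assumption 1 hold and let $\varphi$ be an index function. For small $\delta$,*

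$$\sup_{K\in\mathcal K_p}\inf_{\hat x}e(A_\varphi(R),K,\hat x,\delta)\ge cR\varphi(\alpha^*),$$

*where the infimum is over all estimators based on $y_\delta$.*

*Proof.* Let $n$ be the largest integer with $s_{2n}\ge\alpha^*$, and let $J:=\{n+1,\dots,2n\}$. Then $n\asymp(\alpha^*)^{-1/(2r)}$, and $\alpha^*\le s_i\le C\alpha^*$ for $i\in J$. Take standard normal $g_i$ and uniform signs $\epsilon_i$, all independent, and put

$$\xi:=\sigma\sum_{i\in J}g_iv_i,\qquad x:=h\sum_{i\in J}\epsilon_iu_i,\qquad\sigma^2:=C_pn^{1/p-1},\qquad h:=\frac{R\varphi(\alpha^*)}{\sqrt n}.$$

Then $x\in A_\varphi(R)$. Also $K\in\mathcal K_p$, since $\operatorname{trace}QKQ\le\sigma^2\min\{n,l\}\le C_pl^{1/p}$ if $Q$ has rank $l$.

Observing $y_\delta$ is equivalent to observing $z_i=\mu_i\epsilon_i+g_i$, $i\in J$, where by (8)

$$\mu_i^2=\frac{s_ih^2}{\delta^2\sigma^2}\le C\,\frac{\alpha^*R^2\varphi^2(\alpha^*)}{\delta^2n^{1/p}}\le C.$$

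Given the data, $\epsilon_i$ has mean $\tanh(\mu_iz_i)$ and variance $\cosh^{-2}(\mu_iz_i)$. This variance is at least $c$ when $|g_i|\le1$. Hence the mean squared error of any estimator, averaged over the signs, is at least $cnh^2=cR^2\varphi^2(\alpha^*)$. □

## 5. OPTIMALITY OF THE ADAPTIVE PROCEDURE

We can now prove the main result. Its assertions (i), (ii) and (iv) correspond to the three assertions of [10, Thm. 5].

**Theorem 3.** *Let Assumptions 1–3 hold, and consider the procedure of Section 3.2 with $q>1$. There are $L\ge1$ and $\delta_0>0$ such that the following holds for all $\delta\le\delta_0$ and $K\in\mathcal K_p$.*

(i) *We have $\|(I-Q_{n(\alpha)})A\|^2\le L\alpha$ and $n(\alpha)\le Cq^{1/(2r)}n(q\alpha)$ for $\alpha>0$.*

(ii) *The nondecreasing function $\Phi(j):=2RT\varphi(L\alpha_j)$ is admissible for every $x\in A_\varphi(R)$. That is,*

$$\|x-x_j\|\le\Phi(j)+\rho(j),\qquad j=1,\dots,m, \tag{9}$$

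*with $\mathbf E\rho^2(j)\le\Psi^2(j)$ and $\Phi(1)\le\Psi(1)$. Moreover, $P(\rho(j)\ge t\Psi(j))\le2e^{-t^2/4}$ for $t>0$.*

(iii) *If $\kappa$ satisfies (7), then*

$$e(A_\varphi(R),K,x_{\bar j},\delta)\le C\kappa\,\varphi\bigl(\Theta_p^{-1}(\delta/R)\bigr).$$

(iv) *If $\kappa=\sqrt m$, and if $p<\infty$ or $q\le1.5\cdot10^5$, then (2) holds for all $x\in A_\varphi(R)$.*

*Proof.* Assertion (i) follows from Assumption 1 and $n(\alpha)\asymp\lceil\alpha^{-1/(2r)}\rceil$.

In (ii), estimate (9) follows from (6) and Proposition 1 with $\lambda=L\alpha_j$. Since $\rho^2(j)/\Psi^2(j)=S_j/N_j$, Lemma 1 bounds the second moment. With Jensen's inequality it also gives $\mathbf Ee^{S_j/(4N_j)}\le\sqrt e$, and hence the tail bound. Finally, $\Phi(1)\to0$ as $\delta\to0$, while $\Psi(1)\ge\sqrt{C_p}/2$.

Of these assertions only (9) is needed for (iii). It shows that, for every $k$ and every realization, Theorem 1 applies with $Z=\Phi(k)+W$. Thus

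$$\|x-x_{\bar j}\|\le5\kappa\Psi(k)+2\Phi(k)+2W. \tag{10}$$

Let $\delta$ be so small that $\delta^2\le\alpha^*\le\min\{1,a/L\}$. By (4) there is $k$ with $\alpha^*/q^2\le\alpha_k\le\alpha^*$. Then $\Psi(k)\le C\varphi(\alpha^*)$ by (5) and (8), and $\Phi(k)\le2RT^2L\varphi(\alpha^*)$ by Lemma 3. Lemma 2 and (8) give $(\mathbf EW^2)^{1/2}\le C\delta\le C\varphi(\alpha^*)$. Taking $L^2$-norms in (10) proves (iii).

For (iv), note that $2\log_q(1/\delta)<m\le2\lceil2\log_q(1/\delta)\rceil$. Hence $\kappa=\sqrt m$ satisfies (7) if $p<\infty$ or $q\le e^{1/4}$, and (iii) gives (2). For $p=\infty$ and larger $q$ the same argument works with other constants, which are given in the Appendix. □

*Remark 3.* Two differences from the wording of [10] should be explained. First, the second inequality in (i) is printed there without $C$. Since $n(\alpha)$ has jumps, the constant is needed when $q$ is close to 1.

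Second, in [10, §3.2] a remainder of order $\Psi(1)\sqrt m\,e^{-m/32}$ is absorbed into a multiple of $\Psi(m)$. Because $\Psi(1)\ge q^{m/2}\Psi(m)$, this is possible only for $q<e^{1/16}$. So even without the Appendix, the proof above covers all cases in which that step is valid.

*Remark 4.* For $p<\infty$ one may take $\kappa=2$ in (iii). By Theorem 2 the procedure is then order optimal, with no logarithmic loss. Adaptation without loss under white noise and polynomial ill-posedness is known for other rules; see Cavalier, Golubev, Picard and Tsybakov [4], and Li and Werner [7] for a modified Lepskiĭ rule. For $p=\infty$, the choice $\kappa=\sqrt{8\ln(1/\delta)}\asymp\sqrt m$ in (iii) gives (2) for every $q>1$.

## APPENDIX: COARSE GRIDS UNDER NOISE OF FINITE TRACE

Throughout the Appendix $p=\infty$ and $\kappa=\sqrt m$. Thus $N_j=1$ and $\tau_{j+1}\le q^{-1/2}\tau_j$.

*Completion of the proof of Theorem 3(iv).* Let $\gamma:=1+q^{-1/2}$. The quantity $\gamma^2\ln q$ increases with $q$, because $q^{-1/2}\ln q<1$, and it is less than $12$ at $q=1.5\cdot10^5$. We may therefore choose $0<\theta<4/\gamma$ and $0<\nu<1/2$ with $\nu\theta^2\ge\frac23\ln q$.

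Put $W_\theta:=\max_j(\rho(j)-\theta\tau_j)_+$. Using $u_+\le e^{\nu u}/\nu$ and Lemma 1 as in the proof of Lemma 2, we get

$$\mathbf EW_\theta^2\le\sum_{j=1}^m\frac{C_\infty\delta^2}{4\nu\alpha_j}\,\mathbf Ee^{\nu(S_j-\theta^2m)}\le Cq^{-2m/3}\le C\delta^{4/3}.$$

Lemma 3 gives $\alpha^*\le C\varphi(\alpha^*)$, so $\delta^{2/3}\le C\varphi(\alpha^*)$ by (8). Hence $(\mathbf EW_\theta^2)^{1/2}\le C\varphi(\alpha^*)$.

Take $k$ as in the proof of (iii), and let $Z:=\Phi(k)+W_\theta$. Then $\|x-x_j\|\le\theta\tau_j+Z$ for $j\le k$. If $\bar j\ge k$, then $\|x-x_{\bar j}\|\le(4+\theta)\tau_k+Z$. Otherwise some $i\le\bar j$ satisfies

$$4\tau_i<\|x_i-x_{\bar j+1}\|\le\theta\gamma\tau_i+2Z,$$

so that $\tau_{\bar j}\le2Z/(4-\theta\gamma)$. In both cases $\|x-x_{\bar j}\|\le C(\tau_k+Z)$, and taking $L^2$-norms gives (2). □

The restriction on $q$ cannot be relaxed by much.

**Proposition 2.** *For $p=\infty$, $\kappa=\sqrt m$ and $q>e^{12}$, there is a problem satisfying Assumptions 1–3 for which (2) does not hold uniformly in $K\in\mathcal K_\infty$.*

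*Proof.* Let $X=Y=\ell^2$ with standard basis $(u_i)$, let $Au_i=u_i/i$, and let $Q_n$ project onto the first $n$ coordinates. Take $n(\alpha)=\lceil\alpha^{-1/2}\rceil$, $\varphi(t)=t$ and $R=C_\infty=1$. Then (2) asserts that $\mathbf E\|x-x_{\bar j}\|^2\le C\delta^{4/3}\ln(1/\delta)$.

For a large integer $l$ let $\delta=1/l$, $x=0$ and $\xi=gu_l$, with $g$ standard normal. The covariance has trace one. We have $n_1=l$ and $n_j<l$ for $j\ge2$. Therefore $x_1=gu_l/2$, while $x_j=0$ for $j\ge2$. Also $4\tau_1=2\kappa$.

If $|g|>4\kappa$, then no index $j\ge2$ is accepted, and the error exceeds $2\kappa$. Since $P(|g|>t)\ge ct^{-1}e^{-t^2/2}$ for $t\ge1$, and $m\le1+2\log_q(1/\delta)$, we obtain

$$\mathbf E\|x-x_{\bar j}\|^2\ge4\kappa^2P(|g|>4\kappa)\ge ce^{-8m}\ge c\,\delta^{16/\ln q}.$$

As $16/\ln q<4/3$, this contradicts (2) when $l\to\infty$. □
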